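# Regret Matching in Zero-Sum Population Network Games: Diffuse Payoff Heterogeneity and Real-Time Convergence without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Populations of softmax regret matchers converge in real time in weighted zero-sum network games. We study the unsmoothed rules under exact expected-payoff feedback: regret matching, regret matching⁺, and their extensive-form versions CFR and CFR⁺. Heterogeneous initial regrets do not suffice. With identical payoffs and some positive initial regret for each agent, simultaneous regret matching stays a positive distance from every fully mixed equilibrium at which it does not start. Heterogeneous payoffs do suffice. If agents have fixed additive tastes, however small, whose coordinates are independent and integrable with bounded densities, then all four rules have bounded regret and converge to the unique equilibrium of the game with tastes. With rapidly decaying densities and bounded initial regrets, the exploitability in round $t$ is $O(1/t)$ for CFR. It is $O(1/t^2)$ for CFR⁺ if the initial regret vectors are also bounded away from zero, and this exponent is sharp. In normal form, Gumbel tastes give the logit quantal response equilibrium. The main tool is a quadratic-variation regret bound for unmodified CFR and CFR⁺.

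## I. Introduction

Whether simple learners settle on an equilibrium is a central question in multi-agent learning. Regret matching (RM) [1] and its clipped version RM⁺ [2] are among the simplest learners. Run at every decision point of a game tree, they give counterfactual regret minimization (CFR) [3] and CFR⁺, the standard methods for solving large poker games [4]. Their usual guarantee is $O(\sqrt T)$ regret, which controls only time averages.

Their *real-time*, or last-iterate, behavior is much less understood. Current strategies fail to converge in experiments on small games [5], [6]. Yet the current strategy of CFR⁺ was accurate enough to serve as the solution of heads-up limit hold'em [4]. The only last-iterate theorem we know for the unmodified rules in zero-sum games concerns RM⁺ in matrix games with a strict equilibrium [6]. Recent work obtains constant regret or last-iterate convergence by changing the rule, through prediction, extragradient steps or control of the regret norm [6]–[11].

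For large populations, Hu et al. [12] replace the proportional rule by a softmax. They find that differences in initial regrets fade and that play converges to a quantal response equilibrium (QRE) in weighted zero-sum population network games (PNGs). They note that their convergence theorem needs the Boltzmann rule, and they leave the unsmoothed rules open. We therefore ask: *can heterogeneity alone make unsmoothed regret matchers converge in real time? If so, which kind of heterogeneity, and how fast?*

***Our model.*** We keep the network of populations and the expected-payoff feedback of [12], and we work in discrete time. Subgames may be in extensive form. Each agent may also have a private *taste*, a fixed vector added to its payoffs. The learning rules are unchanged.

***Our Approach & Contributions.*** Theorem 1 shows that heterogeneous initial regrets cannot bring simultaneous RM to a fully mixed equilibrium. Its proof adapts the idea of a growing energy [13] to a whole distribution of regrets.

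Diffuse tastes change the picture. As in Harsanyi's purification [14], almost every agent has a strict best response while the population as a whole mixes. Payoff perturbations of this kind are classical for fictitious play and evolutionary dynamics [15]–[17]. Results for strict equilibria do not apply here, because some agents are arbitrarily close to indifference.

Our main tool is Theorem 2. It shows that the regret of CFR and CFR⁺ is controlled by the square root of the summed squared deviations of the payoffs from any fixed vector. Hazan and Kale [18] designed algorithms with bounds of this type, and we show that regret matching already has one. We start from known one-step inequalities [19]–[21]. The closest earlier bound controls RM⁺ by the temporal variation of its payoffs [22].

We combine Theorem 2 with a margin condition of the kind used in classification [23]. Closing a second-order regret bound against such a condition is a known route to fast rates in stochastic learning [24], and related self-bounding arguments have been used in games [25]. Here it gives bounded regret and real-time convergence (Theorem 3). A further argument, which tracks how agents stop learning, gives the sharp rate for CFR⁺ (Theorem 4).

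Our contributions are the following.

- We prove that simultaneous RM with identical payoffs and positive initial regrets avoids fully mixed equilibria, unless it starts at one.
- We prove a quadratic-variation regret bound for CFR and CFR⁺ against arbitrary payoff sequences.
- We prove bounded regret and real-time convergence in monotone games under a margin condition. It holds in every weighted zero-sum PNG with diffuse tastes.
- Under a stronger margin condition, we prove last-iterate rates of $O(1/t)$ for CFR and, with initial regrets bounded away from zero, a sharp $O(1/t^2)$ for CFR⁺.

## II. Preliminaries

### A. Population Network Games

Let $V$ be the finite set of populations and $V_i$ the set of neighbors of $i$. Population $i$ is a probability space of agents with measure $\nu_i$. It may be finite or a continuum.

We use the sequence form [26]. Each population has a finite forest of decision points $I$, with action sets $S_I$ satisfying $2\le |S_I|\le n$. A pair $Ia$ with $a\in S_I$ is a *sequence*, and each population has at most $D$ sequences. Each $I$ either is a root or follows a parent sequence $\sigma(I)$. We write $J\succ I$ if $J$ lies strictly below $I$.

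A policy $\pi$ assigns a distribution $\pi(I)$ to each decision point. Its *plan* is $y(Ia)=y(\sigma(I))\pi(Ia)$, with $y(\sigma(I))=1$ at roots. The plans form a polytope $X_i$, the convex hull of the pure plans. A normal-form game has one decision point per population.

A *profile* $x$ measurably assigns a plan $x_k$ to each agent $k$. Let $\bar x_i$ be the mean plan of population $i$. An agent $k$ of population $i$ who uses plan $y$ earns $\langle y,g_k(x)\rangle$, where

$$g_k(x)=\theta_k+\sum_{j\in V_i}A_{ij}\bar x_j. \tag{1}$$

The vector $\theta_k$ is the agent's taste. The model of [12] is the normal-form case with $\theta=0$. Tastes are *diffuse* if, within each population, their coordinates are independent and have bounded densities and finite means.

The PNG is *weighted zero-sum* if there are positive weights $\omega_i$, summing to one, such that
$$q(y)=\sum_i\omega_i\sum_{j\in V_i}y_i^\top A_{ij}y_j$$
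vanishes on $\prod_iX_i$. We write $\nu=\sum_i\omega_i\nu_i$, use $\mathbb E$ for integration against $\nu$, and usually drop the index $k$. In such a game, all profiles satisfy

$$\mathbb E\langle x-x',g(x)-g(x')\rangle=0. \tag{2}$$

Indeed, the left side is the coefficient of $s^2$ in $q(\bar x'+s(\bar x-\bar x'))$, which vanishes for $s\in[0,1]$.

The *exploitability* of a profile is
$$G(x)=\mathbb E\max_y\langle y-x,g(x)\rangle .$$
A profile is an *equilibrium* if $G(x)=0$.

### B. Regret Matching

At each decision point, an agent stores a vector $R^t(I)$. Put $Q^t(I)=[R^t(I)]_+$ and $\rho_t(I)=\|Q^t(I)\|_2$. The agent plays $\pi^t(I)=Q^t(I)/\|Q^t(I)\|_1$, or uniformly if $Q^t(I)=0$. Its plan is $x^t$. After observing a payoff vector $g^t$, it computes

$$v^t(Ia)=g^t(Ia)+\sum_{J:\sigma(J)=Ia}\langle\pi^t(J),v^t(J)\rangle,\qquad r^t(Ia)=v^t(Ia)-\langle\pi^t(I),v^t(I)\rangle, \tag{3}$$

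and updates

$$R^{t+1}=R^t+r^t\quad(\text{CFR}),\qquad R^{t+1}=[R^t+r^t]_+\quad(\text{CFR}^+). \tag{4}$$

With one decision point, these rules are RM and RM⁺. Initial regrets may differ between agents and may be zero. We assume throughout that $\mathbb E\|R^1\|_1<\infty$, and that $R^1\ge0$ for CFR⁺.

Multiplying (3) by $y(Ia)$ and summing cancels the values of all non-root decision points. This gives the usual decomposition [3]:

$$\langle y-x^t,g^t\rangle=\langle y,r^t\rangle\quad\text{for every plan } y. \tag{5}$$

The agent's regret is $\mathrm{Reg}(T)=\max_y\sum_{t\le T}\langle y-x^t,g^t\rangle$.

In a game, the feedback is $g^t=g(z^t)$, under one of two schedules.

- *Simultaneous updates:* $z^t=x^t$.
- *Alternating updates:* the populations form two groups, and the payoff vectors of the first group do not depend on that group's play. The first group updates first. Then $z^t$ equals $x^{t+1}$ on the first group and $x^t$ on the second.

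The second schedule includes the usual alternation in two-player games.

**Table I. Main notation**

| Symbol | Description |
|---|---|
| $\theta$, $g(x)$ | Taste and payoff vector of an agent |
| $R^t$, $Q^t$, $\rho_t$ | Stored regret, its positive part, and the norm of that part |
| $G(x)$ | Exploitability |
| $\Delta$, $\delta$ | Action gaps and margin (Section III) |
| $\ell_t(I)$ | Local loss against the reference payoffs (Section III) |

## III. Regret Dynamics in Population Network Games

We first consider agents who differ only in their initial regrets.

**Theorem 1 (Heterogeneous Regrets Do Not Suffice).** *Consider a normal-form weighted zero-sum PNG with $\theta=0$ and a fully mixed equilibrium $y^*\in\prod_iX_i$. Let the agents run simultaneous RM, with $Q^1\ne0$ almost everywhere. If $\bar x^1\neq y^*$, then*
$$\inf_{t\ge1}\|\bar x^t-y^*\|_\infty>0.$$

Proofs for this section are in Appendix A. In matching pennies, for example, spreading out the initial regrets cannot replace the softmax.

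We next consider one agent facing arbitrary payoffs. Fix a reference vector $g^*$ and define its optimal values and gaps by

$$v^*(Ia)=g^*(Ia)+\sum_{J:\sigma(J)=Ia}\max_b v^*(Jb),\qquad \Delta(Ia)=\max_bv^*(Ib)-v^*(Ia). \tag{6}$$

Let $a^*=a^*(I)$ be a maximizing action at $I$. Applying (5) to the policy that always chooses $a^*$ gives

$$\max_{y'}\langle y',g^*\rangle-\langle y,g^*\rangle=\langle y,\Delta\rangle. \tag{7}$$

The agent's *margin*, *size* and *local loss* are

$$\delta=\min_I\min_{a\ne a^*(I)}\Delta(Ia),\qquad M=1+\|g^*\|_1+\|R^1\|_1,\qquad \ell_t(I)=\langle\pi^t(I),\Delta(I)\rangle .$$

Every gap is at most $2M$.

**Theorem 2 (Quadratic-Variation Bound).** *There is a constant $C$, depending only on the decision forest, such that CFR and CFR⁺ satisfy*

$$\mathrm{Reg}(T)\le C\Big(M+\sqrt{\textstyle\sum_{t\le T}\|g^t-g^*\|_1^2}\Big) \tag{8}$$

*for every payoff sequence, every reference vector $g^*$ and every $T$.*

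The agent does not know $g^*$. The key step is that, at any decision point with $\|v^t-v^*\|_\infty\le\eta_t$ and $\rho_{t+1}>0$,

$$\ell_{t+1}+\frac{\rho_{t+1}}{2\sqrt n}\le \ell_t+\frac{\rho_t}{2\sqrt n}+\frac{2n\,\eta_t^2}{\rho_{t+1}}. \tag{9}$$

Thus regret can grow only when the agent improves against the reference, or through a term that is quadratic in the fluctuation.

## IV. Convergence Analysis in Weighted Zero-Sum and Monotone Games

The analysis does not need the form (1). In this section $g_k(x)$ may be any payoff vector that is measurable in $k$.

**Definition 1 (Monotone Game).** The game is *monotone* if there is a constant $B$ such that, for all profiles $x,x'$ and all agents $k$,
$$\mathbb E\langle x-x',g(x)-g(x')\rangle\le0,\qquad \|g_k(x)-g_k(x')\|_1\le B\,\mathbb E\|x-x'\|_1 .$$

**Definition 2 (Margin Conditions).** Let $x^*$ be an equilibrium, and give each agent the reference $g_k^*=g_k(x^*)$. The *$\kappa$-margin condition* holds if $\mathbb EM<\infty$ and, for some $K$,

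$$\nu(\delta\le s)\le\kappa+Ks\quad\text{for all }s\ge0. \tag{10}$$

The *strong margin condition* holds if, for every $p\ge1$, there is $K_p$ such that

$$\mathbb E\big[M^p\,\mathbf 1\{\delta\le sM^p\}\big]\le K_ps\quad\text{for all }s\ge0. \tag{11}$$

The strong condition implies the $0$-margin condition. Taking $s=2$ shows that it also makes every moment of $M$ finite. When $M$ is bounded, the two conditions are equivalent.

**Proposition 1 (Sources of a Margin).**

*(a) Every weighted zero-sum PNG with diffuse tastes is monotone and has an equilibrium satisfying the $0$-margin condition. The strong condition holds if, in addition, the taste densities decay faster than every power and the initial regrets are bounded.*

*(b) Consider a finite two-player zero-sum game with perfect recall and payoff $c(o)$ at leaf $o$. Before play, let each player $i$ privately observe an independent vector $\theta_i$ with bounded density and bounded support. Let the payoff become $c(o)+\theta_1(o)+\theta_2(o)$, and regard the types as agents. This game is monotone. With bounded initial regrets, the strong condition holds at any equilibrium where chance and the opposing population lead to every decision point with positive probability.*

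We can now state the main results.

**Theorem 3 (Bounded Regret and Real-Time Convergence).** *Consider a monotone game with an equilibrium $x^*$ satisfying the $\kappa$-margin condition. Under CFR or CFR⁺, with either schedule,*

$$\mathrm{Reg}_k(T)\le C\big(M_k+\kappa\sqrt T\big),\qquad \sum_{t\le T}G(x^t)\le C(1+\kappa^2T),$$

*where $C$ depends only on the forests, $B$, $K$ and an upper bound on $\mathbb EM$.*

*If $\kappa=0$, then $x^*$ is the unique equilibrium up to null sets, and every agent has bounded regret. Moreover, $\sum_tG(x^t)<\infty$, and $x^t_k\to x_k^*$ for almost every agent.*

**Theorem 4 (Last-Iterate Rates).** *Consider a monotone game with an equilibrium $x^*$ satisfying the strong margin condition, under either schedule.*

*(a) CFR satisfies $G(x^t)=O(1/t)$.*

*(b) If $\rho_1(I)\ge\rho_0>0$ for all agents and decision points, then CFR⁺ satisfies*
$$G(x^t)=O(1/t^2),\qquad \mathbb E\|x^t-x^*\|_1=O(1/t).$$
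*Moreover, all but an $O(1/t)$ fraction of the agents play exactly their equilibrium plan in every round from $t$ on.*

*The constants may depend on the game and the initial regrets.*

***Proof Sketch.*** Complete proofs are in Appendix B.

(1) **Fluctuations are costly.** Few agents are nearly indifferent. When $\kappa=0$, moving the population a distance $\mu$ from $x^*$ therefore loses at least order $\mu^2$ against the equilibrium payoffs. Monotonicity turns this loss into regret.

(2) **Regret is small.** Let $Z$ be the sum of the squared payoff fluctuations. By Theorem 2, mean regret is $O(1+\sqrt Z)$. Step (1) then gives $Z\le C(1+\sqrt Z)$, so $Z$ is bounded.

(3) **Agents stop learning.** Under CFR⁺, an agent whose margin exceeds four times every remaining fluctuation stops changing within $O(M/\delta)$ rounds. Only the other agents contribute to the error in (9).

(4) **The tail bounds itself.** Restarting the argument at round $s$ bounds all future loss by the square root of the current loss. The future loss is therefore $O(1/s)$. A second use of step (3) excludes isolated bad rounds. ∎

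## V. Examples

### A. Convergence to Quantal Response Equilibria

Take a normal-form weighted zero-sum PNG with independent Gumbel tastes of scale $1/\lambda$. The logit choice formula gives

$$\bar x_i^*=\operatorname{softmax}\Big(\lambda\sum_{j\in V_i}A_{ij}\bar x_j^*\Big).$$

This is the logit QRE [27], the limit of smooth regret matching in [12]. By Proposition 1 and Theorem 3, the population means under RM and RM⁺ converge to it, although no agent uses a softmax or knows $\lambda$. If RM⁺ starts with every regret equal to a fixed positive number, Theorem 4 gives distance $O(1/t)$.

Heterogeneity of behavior does not vanish here. Almost every agent converges to a pure action, and the QRE describes how the population divides among the actions.

For general tastes, $\langle y-x_k^*,g_k^*-\theta_k\rangle\le\|\theta_k\|_1$ for every plan $y$. Small tastes therefore make $\bar x^*$ an approximate Nash equilibrium of the game without tastes.

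### B. Sharpness of the Exponent

Consider matching pennies between two populations, with payoffs $\pm1$. Let $\theta=(\vartheta/2,-\vartheta/2)$, with $\vartheta$ uniform on $[-1,1]$, and let $R^1=(1,1)$. By symmetry both population means stay at $(1/2,1/2)$. Hence $g^t=\theta$ and $\delta=|\vartheta|$.

Each stored regret changes by at most $\delta$ per round. If $\delta\le1/(2t)$, both entries of $R^t$ lie in $[1/2,3/2]$, so the wrong action has probability at least $1/4$. Therefore

$$G(x^t)\ge\frac14\int_0^{1/(2t)}\delta\,d\delta=\frac1{32t^2}.$$

The exponent in Theorem 4(b) cannot be improved.

### C. Finite Populations

In a finite population some agents may have to mix, which the parameter $\kappa$ allows.

**Corollary 1.** *In a weighted zero-sum PNG, let each population have $N\ge2$ agents with bounded initial regrets. Draw their tastes independently from fixed diffuse distributions with finite variances. With probability at least $1-1/N$, CFR and CFR⁺ satisfy, under either schedule and for all $T$,*
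$$\frac1T\sum_{t\le T}G(x^t)\le C\Big(\frac1T+\frac{\log^2N}{N^2}\Big),$$
*where $C$ does not depend on $N$ or $T$.*

The left side averages the exploitabilities of the profiles actually played. The proof is in Appendix C.

## VI. Discussion

For unsmoothed regret matching, the kind of heterogeneity matters. Differences in initial regrets leave simultaneous RM away from fully mixed equilibria. Diffuse differences in payoffs give bounded regret and real-time convergence, in both normal and extensive form.

Proposition 1(b) suggests a reason why CFR⁺ can behave better in a large game with private information than in a small matrix game: a player with many private types acts as a heterogeneous population. We have not checked the margin condition for any poker game.

The results have several limits. They require exact expected payoffs, and the constants can grow exponentially with the depth of the tree. Non-monotone potential games and predictive RM⁺ are not covered. For CFR⁺ started from zero regrets we prove convergence and summable exploitability, but not the $O(1/t^2)$ rate.

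## Appendix A. Omitted Proofs in Section III

Throughout the appendices, $C$ may change from line to line. It never depends on the round or on the agent.

### A. One Step of Regret Matching

Fix a decision point and drop it from the notation.

**Lemma 1.** *For either rule in (4), the increment $d=Q^{t+1}-Q^t$ satisfies*

$$\|d\|_2^2\le\rho_{t+1}^2-\rho_t^2,\qquad\text{and}\qquad \langle\pi^{t+1},r^t\rangle\ge0. \tag{12}$$

*If $\|v^t-v^*\|_\infty\le\eta_t$ and $\rho_{t+1}>0$, then (9) holds.*

The inequalities (12) are known [19]–[21]. We include their proof because (9) uses the same computation.

*Proof.* On the support of $Q^t$ we have $d\ge r^t$, so $\langle Q^t,d\rangle\ge\langle Q^t,r^t\rangle=0$. The first inequality follows from $\rho_{t+1}^2-\rho_t^2=2\langle Q^t,d\rangle+\|d\|_2^2$. In particular, $\rho_t$ is nondecreasing.

If $Q^{t+1}=0$, both policies are uniform and $\langle\pi^{t+1},r^t\rangle=0$. Otherwise put $W=\|Q^{t+1}\|_1$. On the support of $Q^{t+1}$ we have $r^t\ge d$. Hence

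$$2W\langle\pi^{t+1},r^t\rangle\ge2\langle Q^{t+1},d\rangle=\rho_{t+1}^2-\rho_t^2+\|d\|_2^2, \tag{13}$$

which gives the second inequality.

For (9), write $\xi=v^t-v^*$. Then
$$\langle\pi^{t+1},r^t\rangle=\ell_t-\ell_{t+1}+\langle\pi^{t+1}-\pi^t,\xi\rangle .$$
Also $W(\pi^{t+1}-\pi^t)=d-\langle\mathbf 1,d\rangle\pi^t$, including when $Q^t=0$. Thus
$$2W\langle\pi^{t+1}-\pi^t,\xi\rangle\le4\sqrt n\,\|d\|_2\,\eta_t\le\|d\|_2^2+4n\eta_t^2 .$$
Substituting in (13) cancels $\|d\|_2^2$ and leaves
$$\rho_{t+1}^2-\rho_t^2\le2W(\ell_t-\ell_{t+1})+4n\eta_t^2 .$$
Divide by $2W$. Inequality (9) follows from $\rho_{t+1}\le W\le\sqrt n\,\rho_{t+1}$ and $\rho_{t+1}^2-\rho_t^2\ge\rho_{t+1}(\rho_{t+1}-\rho_t)$. ∎

### B. Proof of Theorem 1

Let $\mathcal Y$ be the set of profiles with mean $y^*$. Since $y^*$ is a fully mixed equilibrium, all actions of a population earn the same against it. Identity (2) then gives $\mathbb E\langle y^*-x^t,g^t\rangle=0$. All agents in a population share $g^t$, so $\mathbb E\langle y,r^t\rangle=0$ for every $y\in\mathcal Y$. Therefore

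$$\mathbb E\langle y,R^t\rangle=\mathbb E\langle y,R^1\rangle\qquad(y\in\mathcal Y). \tag{14}$$

Define
$$\Psi_t(y)=\mathbb E\big[\rho_t\|y\|_2-\langle y,R^t\rangle\big],\qquad \psi_t=\inf_{y\in\mathcal Y}\Psi_t(y),\qquad P_t=\mathbb E(\rho_t-\rho_1)\ge0 .$$
The integrand of $\Psi_t$ is continuous and convex in the agent's plan. By Cauchy–Schwarz it is nonnegative. Since $Q^t\ne0$, it vanishes exactly at $x_k^t$.

We claim that $\psi_1>0$. Otherwise, along some sequence in $\mathcal Y$, the integrands of $\Psi_1$ tend to zero almost everywhere. By compactness of the simplex, those profiles converge to $x^1$ almost everywhere. This forces $\bar x^1=y^*$, contrary to assumption.

By (14), monotonicity of $\rho_t$, and $\|y\|_2\ge1/\sqrt n$,
$$\psi_t\ge\psi_1+P_t/\sqrt n .$$

Let $\beta>0$ be the smallest coordinate of $y^*$, and put $\varepsilon=\|\bar x^t-y^*\|_\infty/\beta$. We have $\varepsilon>0$ because $\psi_t>0$. It suffices to bound $\varepsilon$ below when $\varepsilon<1$.

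In that case $w=y^*+(1/\varepsilon-1)(y^*-\bar x^t)$ lies in $\prod_iX_i$, and $(1-\varepsilon)x^t+\varepsilon w\in\mathcal Y$. Convexity and the coordinatewise bound $\rho_t\mathbf 1-R^t\ge0$ give
$$\psi_t\le\varepsilon\Psi_t(w)\le\varepsilon\,\mathbb E\langle w,\rho_t\mathbf 1-R^t\rangle\le\frac\varepsilon\beta\,\mathbb E\langle y^*,\rho_t\mathbf 1-R^t\rangle=\frac\varepsilon\beta(P_t+c_1).$$
The last equality uses (14), with $c_1=\mathbb E\langle y^*,\rho_1\mathbf 1-R^1\rangle\ge\psi_1$. Comparing the two bounds on $\psi_t$ yields $\varepsilon\ge\beta\min\{\psi_1/c_1,\,1/\sqrt n\}$, uniformly in $t$. ∎

### C. Proof of Theorem 2

*One decision point.* Suppose $\|v^t-v^*\|_\infty\le\eta_t$, and put $Y=\sum_{t\le T}\eta_t^2$. Let $s$ be the last index in $\{1,\dots,T+1\}$ with $\rho_s\le\sqrt Y$, or let $s=1$ if there is none. Then $\rho_{t+1}>\sqrt Y$ for $s\le t\le T$. Summing (9) over these rounds gives
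$$\rho_{T+1}\le\rho_s+2\sqrt n\,\ell_s+4n^{3/2}\sqrt Y\le C(M+\sqrt Y).$$

We also need to bound the squared local losses. For RM⁺, we have $d(a^*)\ge r^t(a^*)\ge\ell_t-2\eta_t$. By (12),

$$\ell_t^2\le2(\rho_{t+1}^2-\rho_t^2)+8\eta_t^2. \tag{15}$$

For RM, let $y$ be any distribution on the actions, and let $\mathbf e_{a^*}$ be the unit vector at $a^*$. Pairing $R^t-R^1=\sum_{s<t}r^s$ with $\mathbf e_{a^*}-y$ gives

$$(t-1)\langle y,\Delta\rangle\le\rho_t-\langle y,R^t\rangle+2M+2\sum_{s<t}\eta_s. \tag{16}$$

If $Q^t\ne0$, then $\langle\pi^t,R^t\rangle\ge0$. If $Q^t=0$, all policies so far were uniform, so $\langle\pi^t,R^t\rangle=\langle\pi^t,R^1\rangle\ge-M$. In both cases,

$$(t-1)\ell_t\le\rho_t+3M+2\sum_{s<t}\eta_s. \tag{17}$$

Hardy's inequality states that $\sum_{j\le T}\big(j^{-1}\sum_{s\le j}\eta_s\big)^2\le4Y$. For RM, combine it with (17) and $\ell_1\le2M$. For RM⁺, sum (15). In either case,

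$$\rho_{T+1}^2+\sum_{t\le T}\ell_t^2\le C(M^2+Y). \tag{18}$$

*The forest.* Let $e_t\ge\|g^t-g^*\|_1$. Subtracting (6) from (3) gives
$$(v^t-v^*)(Ia)=(g^t-g^*)(Ia)+\sum_{J:\sigma(J)=Ia}\Big[\langle\pi^t(J),(v^t-v^*)(J)\rangle-\ell_t(J)\Big].$$
Unrolling this recursion shows that we may take

$$\eta_t(I)=e_t+\sum_{J\succ I}\ell_t(J). \tag{19}$$

Apply (18) and (19) from the leaves upward. At every decision point this gives

$$\rho_{T+1}(I)^2+\sum_{t\le T}\big(\ell_t(I)^2+\eta_t(I)^2\big)\le C\Big(M^2+\sum_{t\le T}e_t^2\Big). \tag{20}$$

Finally, $\sum_{t\le T}r^t\le R^{T+1}-R^1$ under both rules. By (5), $\mathrm{Reg}(T)\le\sum_I\rho_{T+1}(I)+\|R^1\|_1$. Together with (20), this proves (8). ∎

## Appendix B. Omitted Proofs in Section IV

### A. Proof of Proposition 1

If $\delta\le s$, then $|v^*(Ia)-v^*(Ib)|\le s$ for some $I$ and $a\ne b$. By a union bound, it suffices to treat one such triple.

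(a) Monotonicity follows from (1) and (2). Fix a population and use the reference $\theta+c$, where $c$ is any fixed vector. The difference $v^*(Ia)-v^*(Ib)$ equals $\theta(Ia)$ plus a function of the other taste coordinates. Conditioning on those coordinates gives

$$\nu_i(\delta\le s)\le Ks,\quad\text{with $K$ independent of $c$.} \tag{21}$$

Thus the best response to $\theta+c$ is almost surely unique. By dominated convergence, its mean is continuous in $c$. Brouwer's theorem on $\prod_iX_i$ gives an equilibrium. There (21) gives (10), and $\mathbb EM<\infty$ because tastes and initial regrets are integrable.

For the strong condition, again condition on the other coordinates, and let $W$ be one plus their $\ell_1$-norm. On the event $j-1\le|\theta(Ia)|<j$, we have $M\le CjW$. On the same range, the density of $\theta(Ia)$ is at most $C_pj^{-2p-2}$. This event therefore contributes at most
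$$(CjW)^p\cdot2s(CjW)^p\cdot C_pj^{-2p-2}$$
to the conditional expectation in (11). Sum over $j\ge1$ and use $\mathbb EW^{2p}<\infty$.

(b) The expected payoff is bilinear in the two players' profiles, with a bounded kernel, and the game is zero-sum. Definition 1 therefore holds with equal weights.

Let $w(I)>0$ be the probability that chance and the opposing population lead to $I$ at equilibrium. Add $h$ to the player's own vector at every leaf below $Ia$. This changes the value of every continuation after $Ia$ by the same amount, $\pm w(I)h$. So $v^*(Ia)$ changes by that amount, while $v^*(Ib)$ does not change.

On each line in this direction, the set $\{|v^*(Ia)-v^*(Ib)|\le s\}$ therefore has length at most $Cs$. The density and its support are bounded, so Fubini's theorem gives (10) with $\kappa=0$. Since $M$ is bounded, (11) follows. ∎

### B. Proof of Theorem 3

Define $L(x)=\mathbb E\langle x,\Delta\rangle$ and $\mu(x)=\mathbb E\|x-x^*\|_1$. By (7), $L(x)=\mathbb E\langle x^*-x,g^*\rangle$.

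**Lemma 2.** *Under the assumptions of Theorem 3, every profile satisfies*
$$\mu(x)^2\le C\big(L(x)+\kappa^2\big),$$
$$L(x)\le\mathbb E\langle x^*-x,g(x)\rangle\le G(x)\le C\big(L(x)+\kappa^2\big).$$

*Proof.* Consider an agent with $\delta>0$. Any pure plan other than the one generated by the actions $a^*(I)$ contains a sequence with gap at least $\delta$. By (7), the latter plan is $x^*$. Writing $x$ as a mixture of pure plans gives
$$\|x-x^*\|_1\le D\langle x,\Delta\rangle/\delta. \tag{22}$$
Split the agents according to whether $\delta\le s$. Then $\mu\le D(\kappa+Ks+L/s)$, and optimizing over $s>0$ proves the first claim.

Monotonicity gives $L(x)\le\mathbb E\langle x^*-x,g(x)\rangle$, and the right side is at most $G(x)$ by definition.

For the upper bound, put $e=B\mu(x)$, so that $\|g(x)-g^*\|_1\le e$. Every pure plan $y$ satisfies
$$\langle y-x^*,g(x)\rangle=-\langle y,\Delta\rangle+\langle y-x^*,g(x)-g^*\rangle\le e\,\mathbf 1\{\delta\le e\}.$$
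Hence $G(x)\le e(\kappa+Ke)+L(x)+e\mu(x)$. The first claim completes the proof. ∎

Set $e_t=B\mu(z^t)$, so that $\|g^t-g^*\|_1\le e_t$ for every agent. By (5) and (12),
$$\langle x^{t+1}-x^t,g^t\rangle=\sum_Ix^{t+1}(\sigma(I))\,\langle\pi^{t+1}(I),r^t(I)\rangle\ge0 .$$
Thus $\langle z^t,g^t\rangle\ge\langle x^t,g^t\rangle$ under either schedule. Lemma 2 and (5) now give

$$e_t^2\le C\big(L(z^t)+\kappa^2\big),\qquad L(z^t)\le\mathbb E\langle x^*-x^t,g^t\rangle=\mathbb E\langle x^*,r^t\rangle. \tag{23}$$

Let $Z=\sum_{t\le T}e_t^2$. Theorem 2 and (23) imply
$$\sum_{t\le T}L(z^t)\le C(1+\sqrt Z),\qquad Z\le C(1+\sqrt Z+\kappa^2T).$$
Therefore $Z\le C(1+\kappa^2T)$. The regret bound follows from Theorem 2.

We also obtain $\sum_{t\le T}L(z^t)\le C(1+\kappa^2T)$. Under either schedule, $L(x^t)\le L(z^{t-1})+L(z^t)$ for $t\ge2$, and $L(x^1)\le C$. Lemma 2 then gives the bound on $\sum_{t\le T}G(x^t)$.

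Suppose $\kappa=0$. By Lemma 2, any equilibrium has $L=0$ and hence $\mu=0$, which proves uniqueness. Finally, $\mathbb E\sum_t\langle x^t,\Delta\rangle<\infty$, so (22) gives convergence for almost every agent. ∎

### C. Proof of Theorem 4

The preceding proof shows that $\sum_te_t^2<\infty$. By (20),

$$\rho_\infty(I):=\lim_t\rho_t(I)\le CM,\qquad\sum_t\eta_t(I)^2\le CM^2. \tag{24}$$

**Part (a).** By (24) and Cauchy–Schwarz, $\sum_{s<t}\eta_s(I)\le CM\sqrt t$. Let $t\ge2$, and let $b$ be an action with $\pi^t(Ib)>0$.

If $Q^t(I)\ne0$, then $R^t(Ib)>0$, and we apply (16) with $y=\mathbf e_b$. Otherwise the policy is uniform, so $\Delta(Ib)\le n\ell_t(I)$, and we apply (17). In both cases $\Delta(Ib)\le CM/\sqrt t$. Hence
$$\langle x^t,\Delta\rangle\le CMt^{-1/2}\,\mathbf 1\{\delta\le CMt^{-1/2}\}.$$
Condition (11) gives $L(x^t)\le C/t$, and Lemma 2 gives the claim.

**Part (b).** Here $R^t=Q^t\neq0$ at every decision point. We write $H$ for a function of the agent of the form $CM^p$, where $C,p\ge1$ may change from line to line. Define
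$$h_t=\sum_I\ell_t(I),\qquad m_t=\sum_I\big(1-\pi^t(Ia^*)\big),\qquad Z_s=\sum_{t\ge s}e_t^2,\qquad\bar e_s=\sup_{t\ge s}e_t .$$
The sums over $I$ include decision points that the agent's own plan avoids. We have $\delta m_t\le h_t\le2Mm_t$ and $L(x^t)\le\mathbb Eh_t$. By (23),

$$e_t^2\le C\,\mathbb E(h_t+h_{t+1}). \tag{25}$$

For every $\alpha>0$,
$$M^pm_t\le h_t/\alpha+DM^p\,\mathbf 1\{\delta\le\alpha M^p\}.$$
Taking expectations, using (11) and optimizing over $\alpha$ gives

$$\mathbb E[Hm_t]\le C\sqrt{\mathbb Eh_t}. \tag{26}$$

*Step 1: most agents settle.* Call an agent *settled at $s$* if, at every $I$, the vector $Q^t(I)$ is constant for $t\ge s$ and is supported on $a^*$. Let $U_s$ be the set of agents not settled at $s$. We claim that an agent with $\delta>4\bar e_s$ is settled by round $s+CM/\delta$.

Suppose that all decision points below $I$ have settled by round $\tau\ge s$. For $t\ge\tau$, (19) gives $\eta_t(I)\le\delta/4$. At $I$ we therefore have $r^t(a^*)\ge0$, and $r^t(b)\le r^t(a^*)-\delta/2$ for every $b\ne a^*$.

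It follows that $Q^t(b)-Q^t(a^*)$ is nonincreasing. It falls by at least $\delta/2$ whenever $Q^{t+1}(b)>0$, and it stays in $[-\rho_\infty,\rho_\infty]$. So within $4n\rho_\infty/\delta+1$ rounds there is a round in which $Q^t$ is supported on $a^*$. From then on $r^t(a^*)=0$ and $r^t(b)<0$, so $Q^t$ remains constant. Induction up the forest, (24) and $\delta\le2M$ prove the claim.

Put $u_s=\bar e_{\lceil s/2\rceil}+1/s$, which tends to zero. Applying the claim from round $\lceil s/2\rceil$ shows that $U_s\subseteq\{\delta\le Cu_sM\}$ for $s\ge2$. By (11),

$$\mathbb E[H\mathbf 1_{U_s}]\le Cu_s. \tag{27}$$

*Step 2: a tail bound for each agent.* We show that there is a fixed weight $H_0=CM^p\geq 1$ such that, for all $s$,

$$\sup_{t\ge s}h_t+\sum_I\big(\rho_\infty(I)-\rho_s(I)\big)\le H_0\big(h_s+Z_s\mathbf 1_{U_s}\big). \tag{28}$$

For a settled agent the left side is zero. For any other agent, put $Y(I)=\sum_{t\ge s}\eta_t(I)^2$. Summing (9) and using $\rho_t\ge\rho_0$ gives
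$$\sup_{t\ge s}\ell_t(I)+\rho_\infty(I)-\rho_s(I)\le C\big(\ell_s(I)+Y(I)\big).$$
By (15) and (24), it follows that
$$\sum_{t\ge s}\ell_t(I)^2\le CM\big(\ell_s(I)+Y(I)\big).$$
By (19),
$$Y(I)\le C\Big(Z_s+\sum_{J\succ I}\sum_{t\ge s}\ell_t(J)^2\Big).$$
Induction from the leaves gives $Y(I)\le H(h_s+Z_s)$, and (28) follows.

Define $F_t=\mathbb E[H_0h_t]$. This is finite and at least $\mathbb Eh_t$.

*Step 3: future fluctuations.* Let
$$\Gamma_s=\sum_I\big(\rho_\infty(I)-Q^s(Ia^*)\big),$$
a sum of nonnegative terms. At each decision point,
$$\rho_s-Q^s(a^*)\le\|Q^s\|_1\big(1-\pi^s(a^*)\big).$$
Together with (24), (28) and $h_s\le2Mm_s$, this gives

$$\Gamma_s\le H\big(m_s+Z_s\mathbf 1_{U_s}\big). \tag{29}$$

We have $r^t\le Q^{t+1}-Q^t$, and $x^*$ is supported on the sequences $Ia^*$. Hence $\sum_{t=s}^T\langle x^*,r^t\rangle\le\Gamma_s$ for every $T$. By (23), (26), (27) and (29),
$$Z_s\le C\sqrt{F_s}+Cu_sZ_s .$$
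Since $Z_s<\infty$ and $u_s\to0$, all sufficiently large $s$ satisfy

$$Z_s\le C\sqrt{F_s}. \tag{30}$$

*Step 4: future losses.* At each decision point, (19) gives
$$r^t(Ia^*)\ge\ell_t(I)-2\big(1-\pi^t(Ia^*)\big)\eta_t(I)\ge\ell_t(I)-2m_te_t-2\sum_{J\succ I}\ell_t(J).$$
Summing over $s\le t\le T$ and inducting from the leaves yields
$$\sum_{t=s}^Th_t\le C\Gamma_s+C\sum_{t=s}^Tm_te_t .$$
Multiply by $H_0$ and take expectations. For large $s$, (26), (29) and (30) give
$$\sum_{t=s}^TF_t\le C\sqrt{F_s}+C\sum_{t=s}^Te_t\sqrt{F_t}\le C\sqrt{F_s}+CZ_s+\frac12\sum_{t=s}^TF_t .$$
Use (30) again and let $T\to\infty$. The tail $\Lambda_s=\sum_{t\ge s}F_t$ then satisfies $\Lambda_s\le C\sqrt{F_s}$ for large $s$.

Thus $\Lambda_s-\Lambda_{s+1}\ge\Lambda_s^2/C^2$. As long as $\Lambda_{s+1}>0$, this implies $1/\Lambda_{s+1}\ge1/\Lambda_s+1/C^2$. With (25), we obtain

$$\Lambda_s\le C/s,\qquad Z_s\le C/s\qquad\text{for all }s\ge1. \tag{31}$$

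*Step 5: every round.* Put $f_t=\sup_{t'\ge t}\mathbb Eh_{t'}$. By (25), $\bar e_t\le C\sqrt{f_t}$. For $t\ge4$, (31) provides an integer $s\in[t/2,t]$ with $F_s\le C/t^2$. Take expectations in (28) at this $s$, and use (27) and (31):
$$f_t\le F_s+Cu_sZ_s\le\frac C{t^2}+\frac Ct\sqrt{f_{\lceil t/4\rceil}} .$$
The numbers $\phi_t=t^2f_t$ therefore satisfy $\phi_t\le C+C\sqrt{\phi_{\lceil t/4\rceil}}$. Choose $\Phi\ge\max_{t\le3}\phi_t$ with $\Phi\ge C+C\sqrt\Phi$. By induction, $\phi_t\le\Phi$ for all $t$.

Hence $L(x^t)\le f_t=O(1/t^2)$. Lemma 2 gives $G(x^t)=O(1/t^2)$ and $\mu(x^t)=O(1/t)$. Finally $u_t=O(1/t)$, so (27) gives $\nu(U_t)=O(1/t)$. ∎

## Appendix C. Omitted Proof in Section V

### Proof of Corollary 1

The finite game is monotone, with $B$ independent of $N$, and it has an equilibrium by Nash's theorem. The equilibrium depends on the sampled tastes, so we verify the margin condition uniformly.

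Fix a population. The vector $c=\sum_jA_{ij}\bar x_j$ ranges over a bounded set of dimension at most $D$. This set has an $\ell_1$-net of radius $1/N$ with at most $(CN)^D$ points.

Fix a point $c$ of the net and a threshold $s=j/N$, where $0\le j\le N+3$. Let $W$ be the number of agents whose margin for the reference $\theta+c$ is at most $s$. By (21), $W$ is binomial with mean at most $KNs$. Its moment generating function at $1$ is therefore at most $\exp(2KNs)$, and Markov's inequality gives
$$\Pr(W\ge2KNs+\alpha)\le\exp(-\alpha).$$
Take $\alpha=C\log N$. With probability at least $1-1/(2N)$, none of these events occurs for any population, net point or threshold.

Each $v^*(Ia)$ is $1$-Lipschitz in the reference vector for the $\ell_1$-norm, so the margin is $2$-Lipschitz. Rounding $c$ and $s$ to the grids shows that, at any equilibrium, the empirical measure satisfies
$$\nu(\delta\le s)\le\frac{C\log N}{N}+2Ks\qquad(0\le s\le1).$$
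We may assume $K\ge1$, so this also holds for $s>1$.

Finally, $M\le C+\|\theta\|_1$. By Chebyshev's inequality, the empirical mean of $M$ is at most a constant with probability at least $1-1/(2N)$. On the intersection of the two events, Theorem 3 applies with $\kappa=C\log N/N$. ∎
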